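# Adaptive Regularization Selects the Sharpness That SAM Minimizes: Limit Curves and a Sharp Clipping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a manifold of minimizers, full-batch Sharpness-Aware Minimization (SAM) descends the largest Hessian eigenvalue $\mu_1$. We determine what changes when its regularization weight is adapted inside a window $[\lambda_-,\lambda_+]$, at a fixed learning rate $\eta$ and a small radius. As $\lambda_-\to0$, the attainable limit curves are exactly those that descend positive semidefinite weightings of the Hessian. Whenever $\lambda_-/\lambda_+<1-\eta\mu_1$, an explicit deterministic rule, which reads only losses and gradient norms, descends any increasing function of the nonzero eigenvalues. Narrow windows allow essentially nothing else. The threshold is sharp: on its other side, every rule descends $\mu_1$ if that eigenvalue is dominant. For an $s$-sparse regression problem in dimension $D$, crossing the threshold lowers the sample requirement from $\Omega(D)$ to $O(s\log(eD/s))$, and relaxing the lower clipping reduces it to $s+2$.

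## I. Introduction

Sharpness-Aware Minimization (SAM) [1] penalizes the growth of the loss near the current parameters. Zou, Deng and Sun [2] proposed SAMAR, in which the weight $\lambda_k$ of this penalty is updated by a ratio test and clipped to $[\delta,1-\delta]$. They asked whether such adaptivity can improve generalization, and they reported empirical gains. Their convergence theorem uses only that $\lambda_k\in(0,1)$, so it does not distinguish an adaptive weight from a constant one.

Full-batch SAM is known to drift along the minimizers down the top Hessian eigenvalue [3], [4]. One might expect a varying weight to change only the speed of this drift. This leads to the question studied here:

> *Which minimizers can adaptive regularization select, and how much adaptivity does it take?*

The weight turns out to control the direction of the drift too. For a small learning rate, a relative modulation of order $\eta\mu_1$ is enough to change the regularizer.

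### A. Contributions

1. We characterize the limit curves of all regularization rules by one differential inclusion. Every limit curve solves it, and every solution is attainable (Theorem 1).
2. We give a rule that follows any positive combination of eigenvalue gradients inside any window with $\lambda_-/\lambda_+<1-\eta\mu_1$. It uses no extra gradients and no noise (Theorem 2).
3. We prove two converses. Narrow windows allow only such combinations, up to an error that vanishes with their width, and the threshold cannot be improved (Theorem 3).
4. We answer the question of [2] affirmatively in a sparse regression model. Adaptivity gives an exponential improvement in the dependence on dimension over every constant weight (Theorem 4).

### B. More Related Works

The closest results concern fixed hyperparameters. Bartlett et al. [3] show that SAM on a quadratic converges to a two-cycle along the top eigenvector, and we reuse their potential function. Wen et al. [4] derive the flow of $\mu_1$ for full-batch SAM and the flow of the trace for batch size one. Li et al. [5] obtain the trace flow, and sparse recovery through it, from label noise. Tahmasebi et al. [6] represent general functions of the Hessian by new objectives built from random perturbations. We keep the SAM perturbation and vary one bounded scalar.

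The update with a constant weight appears in Zhao et al. [7]. Other methods adapt the use of SAM [8], its step size [9] or its radius [10]. For gradient descent, the adaptive step sizes of Arora et al. [11] and Caporali et al. [12] both descend $\log\mu_1$. We know of no earlier description of all the biases attainable by adapting the weight, nor of a clipping threshold.

Several tools are borrowed. Cancelling eigencomponents by a choice of steps is the classical idea behind Richardson iteration, whose reachable sets were studied by Jordan [13]. We also use Prony's moment method, stride scheduling [14] and extremal aiming [15].

## II. Methodology

### A. Sharpness-Aware Minimization with an Arbitrary Regularization Rule

With $g_k=\nabla f(x_k)$ and $\tilde x_k=x_k+\rho g_k/\|g_k\|$, the full-batch update of [2] is
$$x_{k+1}=x_k-\eta\big[(1-\lambda_k)g_k+\lambda_k\nabla f(\tilde x_k)\big],\qquad \lambda_k\in[\lambda_-,\lambda_+]\subset(0,1].\tag{1}$$
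A *run* is any sequence satisfying (1) with all $g_k\neq0$, however the weights are chosen.

Let $\Gamma$ be a manifold of minimizers, as in Assumption 1 below. At $z\in\Gamma$, let the Hessian $H(z)$ have nonzero eigenvalues $\mu_1>\dots>\mu_m$ and unit eigenvectors $e_i$. We write normal vectors in this basis and put
$$q_i=1-\eta\mu_i,\qquad c_i=\eta\mu_i^2,\qquad b_i=q_i/c_i .$$
Decompose an iterate as $x=z+\rho y$, where $z$ is its nearest point on $\Gamma$. Set $w=Hy$, $h=\|w\|$ and $u=w/h$. Lemma 1 shows that, to leading order, one step is
$$w_i'=\Big(q_i-\frac{\lambda c_i}{h}\Big)w_i,\tag{2}$$
$$z'=z-\tfrac12\eta\rho^2\,G(z)[W],\qquad W=(1-\lambda)yy^\top+\lambda(y+u)(y+u)^\top.\tag{3}$$
Here $G(z)[W]$ is the Riemannian gradient at $z$ of $\langle W,H(\cdot)\rangle$ on $\Gamma$, with $W$ held fixed. In particular $G(z)[e_ie_i^\top]=\operatorname{grad}\mu_i(z)$. We call (2), with frozen eigenvalues, the *model*.

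Time is measured by the accumulated regularization: $t_0=0$ and $t_{k+1}=t_k+\frac12\eta\rho^2\operatorname{tr}W_k$. The *path* $\bar x(t)$ interpolates the points $(t_k,x_k)$ linearly. With $W$ ranging over symmetric matrices on the normal space, define
$$\mathcal G(z)=\{G(z)[W]:W\succeq0,\ \operatorname{tr}W=1\},\qquad \mathcal S(z)=\operatorname{conv}\{\operatorname{grad}\mu_i(z)\}_{i\le m}\subset\mathcal G(z).$$

Algorithm 1 takes target proportions $p_i(t,\mu)>0$ with $\sum_ip_i=1$. *Update*$(\lambda)$ performs (1) with $\lambda$ projected onto the window. *Estimate* returns approximations $\hat\mu_i,\hat w_i$ of the current $\mu_i,|w_i|$. It uses only the weights, losses and gradient norms of the last $m$ steps (Lemma 2). The current gradient is denoted by $g$, and
$$\sigma=\tfrac12\eta\lambda_+\rho^2,\qquad \psi(\mu)=(2-\eta\mu)(1+\lambda_+\eta\mu).$$

---
**Algorithm 1** SAM with Spectrally Adaptive Regularization

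**Initialize:** $x_0,\eta,\rho,\lambda_\pm,m,p$ and an accuracy $\varepsilon>0$. Perform Update$(\lambda_+)$ $m$ times, then Estimate. Apply a shortest list of weights in the window that takes the estimated model to a state with $|w_i|=\varepsilon^i$ for all $i$, while keeping $h\ge\varepsilon$. Set $S=1$, $v_i=0$ and $\ell_i=i$.

**for** each round **do**

- **step 1:** Set $S\leftarrow S\rho/\|g\|$ and perform Update$(\lambda_+)$.
- **step 2:** Estimate. Let $i=\arg\min_j\ell_j$ and $\hat t=\sigma\min_jv_j$.
- **step 3:** Set $v_i\leftarrow v_i+\psi(\hat\mu_i)/p_i(\hat t,\hat\mu)$ and $\ell_i\leftarrow m\lfloor v_i\rfloor+i$.
- **step 4:** Perform Update$(\lambda)$ with $\displaystyle\lambda=\frac{\|g\|}{\rho}\cdot\frac{1-\eta\hat\mu_i-S\varepsilon^{\ell_i}/\hat w_i}{\eta\hat\mu_i^2}$.

---

**Adaptive Regularization Parameter Strategy.** A round begins with a small gradient pointing almost along one eigenvector $e_i$. Step 1 throws the iterate across the valley in that direction. Step 4 brings it almost exactly back, which takes a weight close to $q_i\lambda_+$. This weight is available for every $i$ when $\lambda_-<q_1\lambda_+$, which explains the threshold. The cancellation is deliberately incomplete. The size of the residue, set by the level $\ell_i$, determines when direction $i$ will dominate again.

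### B. Convergence Analysis

**Assumption 1 (Manifold of Minimizers.)** The loss $f:\mathbb R^d\to\mathbb R$ is smooth. The set $\Gamma$ is a smooth embedded submanifold of codimension $m\ge2$ consisting of local minimizers with $f=0$, and $H$ has rank $m$ on $\Gamma$.

Let $\Gamma_0\subset\Gamma$ be the open set where the nonzero eigenvalues are distinct and $\eta\mu_1<1$.

**Assumption 2 (Initialization.)** $x_0=z_0+\rho\xi$, where $z_0\in\Gamma_0$ and $\xi$ is a fixed normal vector with no zero coordinate.

A *limit curve in* $\mathcal K$ is a uniform limit on $[0,T]$ of paths with $\rho\to0$ whose projections $z_k$ stay in the compact set $\mathcal K\subset\Gamma_0$ up to time $T$. Both assumptions are in force in Theorems 1–3.

**Theorem 1 (All Implicit Biases.)** Consider Lipschitz solutions of
$$\dot Z(t)\in-\mathcal G(Z(t))\ \text{ a.e.},\qquad Z(0)=z_0.\tag{4}$$

(a) Every sequence of runs with $\rho/\lambda_-\to0$ whose projections stay in $\mathcal K$ has a subsequence whose paths converge uniformly to a solution of (4).

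(b) Let $Z:[0,T]\to\Gamma_0$ solve (4), and let $\lambda_+\in(0,1]$ and $\theta>0$. There is $\lambda_->0$ such that, for all small $\rho$, some run satisfies $\sup_{t\le T}\|\bar x(t)-Z(t)\|\le\theta$.

This class is strictly larger than the class of eigenvalue descents. Take $f(y,z)=\frac12y^\top\left(\begin{smallmatrix}2+z&-2z\\-2z&1+z\end{smallmatrix}\right)y$ near $z=0$. The matrix $W=\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ gives $\dot z=1$, along which both eigenvalues increase.

**Theorem 2 (Convergence Results of Algorithm 1.)** Let $p$ be locally Lipschitz, and let $Z:[0,T]\to\Gamma_0$ solve
$$\dot Z=-\sum_{i=1}^mp_i\big(t,\mu(Z)\big)\operatorname{grad}\mu_i(Z),\qquad Z(0)=z_0.\tag{5}$$
Suppose that along $Z$
$$\lambda_-/\lambda_+<1-\eta\mu_1 .\tag{6}$$
For almost every $\xi$ there are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\rho\le\rho_0(\varepsilon)$, Algorithm 1 reaches time $T$ in $O(\rho^{-2})$ steps and
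$$\sup_{t\le T}\|\bar x(t)-Z(t)\|\le C\varepsilon .$$

For a smooth $\Psi(\mu)$ with positive partial derivatives, the choice $p_i\propto\partial_i\Psi$ gives the gradient flow of $\Psi$, up to a change of time. Thus $p_i=1/m$ descends the trace, and $p_i\propto1/\mu_i$ descends $\sum_i\log\mu_i$. For the clipping value $\delta=0.01$ used in [2], condition (6) reads $\eta\mu_1<98/99$.

**Theorem 3 (Limits of Narrow Windows.)** Fix the window, and let $Z$ be a limit curve in $\mathcal K$ of arbitrary runs.

(a) If $\lambda_-\ge\lambda_+/2$, then, with $C$ depending only on $f$ and $\mathcal K$,
$$\frac1T\int_0^T\operatorname{dist}\big(-\dot Z,\mathcal S(Z)\big)^2dt\le C\Big(1-\frac{\lambda_-}{\lambda_+}\Big).$$

(b) Suppose that $\|H(z_0)\xi\|\le\lambda_+c_1(z_0)$ and that on $\mathcal K$
$$\lambda_-/\lambda_+\ge1-\eta\mu_1+16\,\mu_2^2/\mu_1^2 .\tag{7}$$
Then $\dot Z=-\operatorname{grad}\mu_1(Z)$. For a constant weight and almost every $\xi$, the bound on $\xi$ can be dropped.

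Every solution of $\dot Z\in-\mathcal S(Z)$ is a uniform limit of solutions of (5), by smoothing its coefficients. So for $\eta\mu_1<1-\lambda_-/\lambda_+\ll1$, Theorems 2 and 3(a) identify the attainable curves up to a vanishing error.

If (6) is strictly reversed, then (7) holds for every loss with $\mu_2/\mu_1$ small enough. The threshold in (6) is therefore sharp. Theorems 1(a) and 3 apply in particular to the ratio test of [2].

## III. Generalization in Sparse Regression

### A. Model, Data and Metric

Draw $n+1\le D$ independent inputs $X_i\sim N(0,I_D)$. The labels are $Y_i=\langle\beta^*,X_i\rangle+b^*$, where $\|\beta^*\|=1$ and $\beta^*$ has $s$ nonzero entries. We train a diagonal linear network with centered inputs and an intercept feature of size $B$. Its parameters are $x=(x^+,x^-,x^0)\in\mathbb R^{2D+1}$, and it predicts
$$\langle\beta(x),X-\bar X\rangle+Bx^0,\qquad \beta(x)=(x^+)^2-(x^-)^2,$$
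where operations on vectors are entrywise. After an orthogonal change of sample coordinates, half the mean squared error is
$$f(x)=\tfrac12\|A(\beta(x)-\beta^*)\|^2+\tfrac12(Bx^0-\bar Y)^2 .$$
Here $A\in\mathbb R^{n\times D}$ has independent $N(0,\frac1{n+1})$ entries. An interpolant has test error $\|\beta-\beta^*\|^2+\langle\beta-\beta^*,\bar X\rangle^2$, so we measure $\|\beta-\beta^*\|$.

For $a\in(0,\infty)^D$, let $\nu$ minimize $\sum_j2a_j\cosh((A^\top\nu)_j)-\nu^\top A\beta^*$. Define the interpolant $\mathcal Z(a)$ by
$$x^\pm=\sqrt a\,e^{\pm A^\top\nu/2},\qquad x^0=\bar Y/B .$$
It is the one that gradient flow selects from $x^+=x^-=\sqrt a$ [16]. We draw $a$ uniformly from $[1,4]^D$ and set $z_0=\mathcal Z(a)$. We take $\eta=\kappa/B^2$ with $\kappa\in(0,1)$, and draw $\xi$ uniformly from the normal ball of radius $\kappa\lambda_+$.

### B. Analysis of Results

**Theorem 4 (Three Sample Complexities.)** Almost surely, for every sufficiently large $B$, the following hold.

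(a) If $\lambda_-/\lambda_+>1-\kappa$, every run satisfies $\sup_{k\ge0}\|x_k-z_0\|=O(\rho)$. For a constant weight, this holds for a ball of any radius.

(b) If $\lambda_-/\lambda_+<1-\kappa$ and $n\ge Cs\log(eD/s)$, then, outside an event of probability $2e^{-cn}$, Algorithm 1 with uniform $p$ reaches any prescribed accuracy in $\|\beta-\beta^*\|$ for small enough $\varepsilon$ and $\rho$.

(c) If $n\ge s+1$, then for any prescribed accuracy and small enough $\lambda_-$ and $\rho$, a weight sequence computed from the training data reaches that accuracy.

Here $c,C$ are absolute constants. The starting point satisfies $\mathbb E\|\beta(z_0)-\beta^*\|\ge1-\sqrt{5n/D}$.

In (a), the intercept absorbs the perturbation, so $\Omega(D)$ samples are needed however long training lasts. In (b), the same update from the same start needs only logarithmically many in $D$.

Part (c) uses $s+2$ samples. This is the least possible, since with $s+1$ samples every support of size $s$ fits the data. Its weights are found by exhaustive search over supports, so (c) measures what the update can express and gives no efficient estimator.

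## IV. Conclusions

The clipping window determines which implicit biases adaptive regularization can produce. They range from descent of the top eigenvalue, through all monotone spectral descents, to all solutions of (4). In sparse regression, the first transition changes the sample complexity exponentially.

The results concern full-batch training started near minimizers with distinct nonzero eigenvalues. As in [4], they are asymptotic in $\rho$, and our proof for Algorithm 1 needs $\rho$ exponentially small in $m$. We report no experiments. It remains open which solution of (4) the ratio test of [2] selects in a wide window.

## Appendix

Constants in $O(\cdot)$ are independent of $\varepsilon$ and $\rho$, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. We always choose $\rho$ after $\varepsilon$. When tracking a curve, we work until the first exit from a compact neighborhood $\mathcal K\subset\Gamma_0$ of it. The final error bound shows that no exit occurs.

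### A. Three Lemmas

**Lemma 1 (One Step.)** For $z\in\mathcal K$, bounded $h>0$ and $\lambda\in[0,1]$, equation (2) holds up to $O(\rho)$ and equation (3) holds up to $O(\rho^3)$, uniformly.

*Proof.* We have $g=\rho Hy+O(\rho^2h^2)$, so $g/\|g\|=u+O(\rho)$ even as $h\to0$. Let $P$ project onto the tangent space at $z$, so that $PH=0$. For a bounded normal vector $a$ and any $a'=a+O(\rho)$, Taylor's formula gives
$$\nabla f(z+\rho a')=\rho Ha+O(\rho^2),\qquad P\nabla f(z+\rho a')=\tfrac12\rho^2G(z)[aa^\top]+O(\rho^3).$$
Use this with $a=y$ and $a=y+u$. Then $x'=z+\rho y^++\Delta$, where

- $y^+=y-\eta H(y+\lambda u)+O(\rho)$ is normal;
- $\Delta=-\frac12\eta\rho^2G(z)[W]+O(\rho^3)$ is tangent.

The nearest-point projection sends $z+\rho y^+$ to $z$ and has derivative $P+O(\rho)$ nearby. Hence $z'=z+\Delta+O(\rho^3)$ and $y'=y^++O(\rho^2)$. The eigenpairs change by $O(\rho^2)$, and multiplying by $H$ gives (2). ∎

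We record three consequences. First,
$$h'\le\max(q_mh,\lambda_+c_1)+O(\rho),\qquad W_{ij}=\Big(\lambda+\frac{\lambda h}{\mu_i}+\frac{\lambda h}{\mu_j}+\frac{h^2}{\mu_i\mu_j}\Big)u_iu_j .\tag{8}$$
So $h$ stays bounded, $x_k-z_k=O(\rho)$ and $\operatorname{tr}W\ge\lambda$.

Second, take the potential of [3], $J_\lambda(w)=\sum_i\frac{1+q_i}{2c_i}w_i^2-\lambda\|w\|$. In the model, $(1+q_i)w_i=\lambda c_iu_i+(w_i+w_i')$. Expanding the quadratic part between $w$ and $-w'$ therefore gives
$$J_\lambda(w')-J_\lambda(w)=-\sum_i\frac{(w_i+w_i')^2}{2\mu_i}-\lambda\big(h'+\langle u,w'\rangle\big).\tag{9}$$
Both terms on the right are nonpositive.

Third, for a constant weight the model map is analytic on the connected set $\mathbb R^m\setminus\{0\}$. Its Jacobian determinant tends to $\prod_iq_i\ne0$ at infinity, so preimages of null sets are null. Thus, for almost every $\xi$, the constant-weight model never produces a zero coordinate.

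**Lemma 2 (Estimation.)** Suppose that during the last $m$ steps all $|w_i|$ lay between two positive constants. From the values $\lambda_l$, $f(x_l)$, $f(\tilde x_l)$, $\|g_l\|$ and $\|\nabla f(\tilde x_l)\|$ at these steps, one can compute the current $\mu_i$ and $|w_i|$ up to $O(\rho)$. The implied constant depends on the two bounds.

*Proof.* Number the steps $l=0,\dots,m-1$. Put $\hat h_l=\|g_l\|/\rho$, and define
$$P_l(\mu)=\prod_{j<l}\big(1-\eta\mu-\eta\lambda_j\mu^2/\hat h_j\big),\qquad \pi=\sum_i\frac{w_{0,i}^2}{\mu_i}\,\delta_{\mu_i}.$$
By Lemma 1, $w_{l,i}=P_l(\mu_i)w_{0,i}+O(\rho)$. Consider the four numbers $2f(x_l)$, $\|g_l\|^2$, $2f(\tilde x_l)$ and $\|\nabla f(\tilde x_l)\|^2$. After division by $\rho^2$, they equal, up to $O(\rho)$, the $\pi$-integrals of
$$P_l^2,\qquad \mu P_l^2,\qquad (1+\mu/\hat h_l)^2P_l^2,\qquad \mu(1+\mu/\hat h_l)^2P_l^2 .$$
These known polynomials have degrees $4l,\dots,4l+3$. Their coefficients are bounded, and their leading coefficients are bounded away from zero. A triangular solve gives the moments $\pi_0,\dots,\pi_{2m-1}$ up to $O(\rho)$.

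The Hankel matrix $(\pi_{i+j})_{0\le i,j<m}$ is uniformly positive definite. It determines the monic polynomial of degree $m$ that is $\pi$-orthogonal to all lower degrees, whose simple roots are the $\mu_i$. A Vandermonde solve then gives the masses. These operations are uniformly Lipschitz near the true moments. Finally, $|w_{m,i}|=|P_m(\mu_i)w_{0,i}|+O(\rho)$. ∎

In terms of $\tau=\lambda/h$, the model is linear: $w_i'=c_i(b_i-\tau)w_i$. Call a list $(\tau_l)$ *admissible* from $w$ if $\tau_lh_l\in(\lambda_-,\lambda_+)$ at each step. This is an open condition on the list, on $w$ and on $\mu$.

**Lemma 3 (Steering.)**

(a) Suppose a list contains each $b_i$ exactly once. Small changes of those $m$ entries make the multipliers $\big(\prod_lc_i(b_i-\tau_l)\big)_{i\le m}$ cover a neighborhood of $0$, locally uniformly in $\mu$.

(b) If $\lambda_-<q_1\lambda_+$, every $w$ with no zero coordinate has an admissible list of this kind.

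*Proof.* (a) All multipliers vanish at the given list. Their Jacobian with respect to the $m$ entries is diagonal and nonsingular. Apply the implicit function theorem.

(b) Let $\mathcal R_i$ be the open set of states from which an admissible list leads to $b_ih\in(\lambda_-,\lambda_+)$. It suffices to show that each $w\ne0$ lies in $\mathcal R_i$ for some $i$ with $w_i\ne0$. Indeed, we can then perturb the list to avoid every $b_j$ and append $b_i$. This removes exactly $i$ from the support, and we repeat.

Run the model with a constant $\lambda\in(\lambda_-,\lambda_+)$. If it hits $0$, the last step had $\tau=b_i$ for an index in the support, and we are done.

Otherwise, (9) and the coercivity of $J_\lambda$ show that $(w_k)$ is bounded and $w_k+w_{k+1}\to0$. Since $\|w+w'\|\ge\lambda c_m-2h$, any limit point $w^*$ is nonzero. It satisfies $(1+q_j-\lambda c_j/h^*)w_j^*=0$ for all $j$. The numbers $c_j/(1+q_j)$ are distinct, so $w^*=\pm\frac{\lambda c_i}{1+q_i}e_i$ with $i$ in the support of $w$. As $\mathcal R_i$ is open, it remains to show $w^*\in\mathcal R_i$.

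Suppose not, and drop the index $i$. Since $h^*<\lambda_+c/q$, we must have $h^*\le\lambda_-c/q$. Any admissible step from such a norm gives $h'=\lambda c-qh\in(0,\lambda_+c)$, so the bound $h\le\lambda_-c/q$ persists. Choose $\lambda',\lambda''$ in the open window with $\lambda'<q\lambda''$, and alternate them. Two steps map $h$ to $c(\lambda''-q\lambda')+q^2h$. The iterates of this map converge to
$$\frac{c(\lambda''-q\lambda')}{1-q^2}>\frac{c\lambda'}{q}>\frac{c\lambda_-}{q},$$
a contradiction. ∎

### B. Proof of Theorem 1

The sets $\mathcal G(z)$ are compact and convex, and they are Lipschitz in $z\in\mathcal K$ for the Hausdorff distance.

(a) By Lemma 1 and $\operatorname{tr}W_k\ge\lambda_-$, the quotient $(z_{k+1}-z_k)/(t_{k+1}-t_k)$ lies within $O(\rho/\lambda_-)$ of $-\mathcal G(z_k)$. The polygons through the $z_k$ are uniformly Lipschitz, so a subsequence converges to some $Z$. By convexity, $(Z(t+\Delta)-Z(t))/\Delta$ lies within $O(\Delta)$ of $-\mathcal G(Z(t))$. Letting $\Delta\to0$ gives (4).

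(b) *Blocks.* Fix a small $\varepsilon$, and let $\bar q=\max_{\mathcal K}q_m<1$. Suppose that $c\varepsilon^2\le|w_i|\le C\varepsilon$ for all $i$, where $c=\frac12\min_{\mathcal K}c_m$ and $C=2\max_{\mathcal K}c_1$. Given a unit vector $u^*$ with all $|u_i^*|\ge\varepsilon$, plan the following steps in the model.

1. Take $N$ steps with $\tau=\varepsilon$, where $\bar q^N\le\varepsilon$. All multipliers lie in $[q_1/2,\bar q]$. Afterwards $h=O(\varepsilon^2)$, and the coordinates are bounded below in terms of $\varepsilon$. By (8), the matrices $W$ sum to $O(\varepsilon^2)$.
2. Take $m$ steps with $\tau$ near $b_1,\dots,b_m$ to reach $s_\varepsilon u^*$, for a fixed sufficiently small $s_\varepsilon\in(0,\varepsilon^2]$. This is possible by Lemma 3(a) and compactness. These steps also contribute $O(\varepsilon^2)$.
3. Take one step with $\lambda=\varepsilon$. It has $W=\varepsilon u^*u^{*\top}+O(\varepsilon^2)$, and it leaves $w_i=(q_is_\varepsilon-\varepsilon c_i)u_i^*$. This restores the starting bounds.

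The multipliers in stage 2 are bounded and its target is nonzero, so all norms in the block are bounded below in terms of $\varepsilon$. Hence the weights lie between some $\lambda_-(\varepsilon)>0$ and $O(\varepsilon)\le\lambda_+$. The true states differ from the planned ones by $O_\varepsilon(\rho)$.

A block therefore lasts a time $\Delta=\frac12\eta\rho^2\varepsilon(1+O(\varepsilon))$ and moves $z$ by
$$-\Delta\big(G(z)[u^*u^{*\top}]+O(\varepsilon)\big).$$
One preliminary block with a longer first stage takes $w_0=H\xi$ to the starting bounds. It costs $O_\varepsilon(\rho^2)$ in time and displacement.

*Aiming.* At the start of a block, let $e=z-Z(t)$. Choose a unit normal vector $u$ maximizing $\langle e,G(z)[uu^\top]\rangle$, and choose $u^*$ within $O(\varepsilon)$ of it. The maximum is at least $\langle e,\zeta\rangle$ for every $\zeta\in\mathcal G(z)$. By (4), for one such $\zeta$,
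$$Z(t+\Delta)-Z(t)=-\Delta\big(\zeta+O(\|e\|+\Delta)\big).$$
The next error thus satisfies
$$\|e'\|^2\le\|e\|^2+O\big(\Delta(\|e\|^2+\varepsilon^2+\Delta)\big).$$
Gronwall's inequality gives $\|e\|=O(\varepsilon)$ on $[0,T]$. Take $\varepsilon$ small in terms of $\theta$. ∎

### C. Proof of Theorem 2

Extend $Z$ slightly beyond $T$, and choose $\mathcal K$ so that (6) holds on it.

*Initialization.* For almost every $\xi$, the first $m$ model steps produce no zero coordinate, so Lemma 2 applies. By Lemma 3, the required list exists for small $\varepsilon$ and $\rho$, and its length is bounded independently of both. Signs do not matter, because the model commutes with sign changes.

Along the chosen list $h\ge\varepsilon$, so the model is Lipschitz and its multipliers are $O_\varepsilon(1)$. The true run therefore ends with $|w_i|=\varepsilon^i+O_\varepsilon(\rho)$. On the way, all coordinates are bounded below in terms of $\varepsilon$.

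*Order of service.* Say that a round *serves* the index chosen in step 2. The increments in step 3 lie in $[1,\bar v]$ for a constant $\bar v$. The served index has $v_i<\min_jv_j+1$, so at all times
$$\max_jv_j-\min_jv_j\le\bar v+1.\tag{10}$$
While one index waits, any other is served at most $\bar v+3$ times. Hence there is a constant $R\ge1$ such that no index waits more than $R$ rounds and any two levels differ by at most $R$. The levels are distinct integers, and the served level strictly increases.

*Invariant.* Set
$$\Lambda=1+\max_{\mathcal K}\max_{i\ne j}\big|\log(\lambda_+c_j^2|b_j-b_i|)\big|,\qquad E=e^{\Lambda(R+1)}.$$
Let $\alpha_j\le R$ be the number of rounds that $j$ has been waiting. We claim that every round starts with
$$|w_j|=S\varepsilon^{\ell_j}\zeta_j,\qquad|\log\zeta_j|\le\Lambda(1+\alpha_j),\qquad\varepsilon^{R+1}\le h\le2\sqrt mE^2\varepsilon.\tag{11}$$
This holds initially. Assume it for a round that serves $i$. Then $u=\pm e_i+O(\varepsilon)$. All coordinates are bounded below in terms of $\varepsilon$, so errors $O_\varepsilon(\rho)$ are also negligible in relative terms.

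Step 1 gives
$$w_j^+=-(\lambda_+c_j+O(\varepsilon))u_j,\qquad h^+=\lambda_+c_i+O(\varepsilon),\qquad S^+=(1+O_\varepsilon(\rho))\,S/h.$$
In particular $S^+\varepsilon^{\ell_i}\in[1/(2E),2E]$ for the old level $\ell_i$. Lemma 2 applies, with error $O_\varepsilon(\rho)$.

Let $\ell_i'>\ell_i$ be the new level, and put $\vartheta=S^+\varepsilon^{\ell_i'}/\hat w_i=O(\varepsilon)$. The weight in step 4 is $q_i\lambda_++O(\varepsilon)$. By (6), it lies strictly inside the window, so it is not clipped. In this step:

- Coordinate $i$ is multiplied by $\vartheta+O_\varepsilon(\rho)$, so the new $\zeta_i$ is $1+O_\varepsilon(\rho)$.
- Coordinate $j\ne i$ is multiplied by $c_j(b_j-b_i)+O(\varepsilon)$. Over the whole round, $\zeta_j$ is multiplied by $\lambda_+c_j^2|b_j-b_i|(1+O(\varepsilon))$.

This restores the bounds on $\zeta$. The smallest level has risen by between $1$ and $R$, which restores the bounds on $h$. So (11) persists.

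*Drift.* By (8), step 1 has $W=\lambda_+e_ie_i^\top+O(\varepsilon)$. Step 4 has $h/\mu_i=\lambda_+(1-q_i)+O(\varepsilon)$, and so
$$W=\big(q_i\lambda_++\lambda_+^2(1-q_i^2)\big)e_ie_i^\top+O(\varepsilon).$$
The sum of the two matrices is $\lambda_+\psi(\mu_i)e_ie_i^\top+O(\varepsilon)$.

Index the rounds by $r$, and put $F_j(t,z)=p_j(t,\mu(z))\operatorname{grad}\mu_j(z)$. Then
$$z_{r+1}-z_r=-\sigma\sum_jF_j(\hat t_r,z_r)(v_{j,r+1}-v_{j,r})+O(\sigma\varepsilon).$$
Write $\sigma v_{j,r}=\hat t_r+\sigma d_{j,r}$, where $d_{j,r}$ is bounded by (10). There are $O(1/\sigma)$ rounds, and $F_j$ changes by $O(\sigma)$ in each. Summation by parts shows that the terms involving $d_{j,r}$ total $O(\sigma)$. Thus
$$z_N=z_0-\sum_{r<N}(\hat t_{r+1}-\hat t_r)\sum_jF_j(\hat t_r,z_r)+O(\varepsilon).$$
Gronwall's inequality gives $z_r=Z(\hat t_r)+O(\varepsilon)$. The same summation with $p_j$ in place of $F_j$ shows that the path time is $\hat t_r+O(\varepsilon)$, because $\sum_jp_j=1$. ∎

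### D. Proof of Theorem 3

(a) By (8), after a number of steps independent of $\rho$ we have $h\le\bar h:=2\lambda_+\eta\max_{\mathcal K}\mu_1^2$. Put $\Pi=\sum_{i<j}u_i^2u_j^2$.

In the model, $w_i'=s_iu_i$ with $s_i=q_ih-\lambda c_i$. Since $q$ decreases and $c$ increases with $\mu$, we have $|s_i-s_j|\ge\lambda|c_i-c_j|$. Consequently
$$2\bar h\big(h'+\langle u,w'\rangle\big)\ge h'^2-\langle u,w'\rangle^2=\sum_{i<j}u_i^2u_j^2(s_i-s_j)^2\ge c\,\lambda_+^2\eta^2\,\Pi .$$
In this part, $c$ and $C$ depend only on $f$ and $\mathcal K$. Combine the last inequality with (9), Lemma 1 and $J_{\lambda_+}=J_\lambda-(\lambda_+-\lambda)h$. Along the true run, with $J$ evaluated at the current eigenvalues,
$$J_{\lambda_+}(w_{k+1})-J_{\lambda_+}(w_k)\le-c\,\eta\lambda_+^2\Pi_k+(\lambda_+-\lambda_-)\bar h+O(\rho).$$
The potential is bounded and the number of steps tends to infinity. Hence the average of $\Pi_k$ is at most $C(1-\lambda_-/\lambda_+)+o(1)$.

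By (8), $\operatorname{tr}W_k\in[\lambda_+/2,C\lambda_+]$, so step averages and time averages are comparable. The diagonal of $W_k/\operatorname{tr}W_k$ is a probability vector, and its off-diagonal part has squared norm at most $C\Pi_k$. This proves the bound, up to $o(1)$, for the polygons through the $z_k$. Their velocities converge weakly, and squared distance to a convex set is convex. The bound passes to $Z$ by lower semicontinuity.

(b) Measure $w$ in units of $\lambda_+c_1$. Let $\phi=\lambda_-/\lambda_+-q_1\in(0,1)$ and $r=\|(w_2,\dots,w_m)\|$. The model becomes
$$w_j'=(q_j-\vartheta\gamma_j/h)w_j,\qquad\vartheta\in[q_1+\phi,1],\qquad\gamma_1=1,\qquad\gamma_j\le\phi/16\ \ (j\ge2).$$
Consider the region
$$\mathcal T=\{\phi/4\le h\le1+\phi/4,\ \ r\le\phi/8\}.$$
In $\mathcal T$ we have $|w_1|\ge\frac{\sqrt3}2h$ and $\vartheta-q_1h\ge\frac34\phi$. Therefore
$$\phi/2\le h'\le\max(q_mh,1),\qquad r'\le\max(q_m,\tfrac14)\,r.\tag{12}$$
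The model maps $\mathcal T$ into itself with a uniform margin, so $\mathcal T$ traps the true run for small $\rho$.

We next show that the run enters $\mathcal T$. The model starts with $h\le1$ and keeps this bound. It satisfies $r'\le\max(q_mr,\phi/16)$ and $|w_1'|\ge\phi|w_1|$. When $h\le\phi/3$, it also satisfies $|w_1'|\ge2|w_1|$. Whatever the weights, it therefore reaches $r\le\phi/16$ and $\phi/3<h\le1$ in a bounded number of steps, with $h$ bounded below on the way. The true run follows within $O(\rho)$.

By (12), after $O(\log(1/\rho))$ further steps $r=O(\rho)$, and hence $W/\operatorname{tr}W=e_1e_1^\top+O(\rho)$. Lemma 1 gives $\dot Z=-\operatorname{grad}\mu_1(Z)$.

For a constant weight, (8) brings the model to $h\le1$ in finitely many steps. For almost every $\xi$ it arrives with $w_1\neq0$, and the same argument applies. ∎

### E. Proof of Theorem 4

Let $\Gamma$ be the set of interpolants with $x^\pm>0$, and define
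$$L=2A[\operatorname{diag}x^+,\,-\operatorname{diag}x^-],\qquad M=LL^\top=4A\operatorname{diag}\big((x^+)^2+(x^-)^2\big)A^\top .$$
On $\Gamma$ the Hessian is $L^\top L\oplus B^2$. So Assumption 1 holds with $m=n+1$, and the nonzero eigenvalues are $B^2$ and those of $M$.

*An explicit flow.* For $V\succ0$, put $\omega_j=16A_j^\top VA_j$, where $A_j$ is column $j$ of $A$. Then
$$\operatorname{tr}(VM)=\tfrac14\sum_j\omega_j\big((x_j^+)^2+(x_j^-)^2\big).$$
The curve $Z_V(t)=\mathcal Z(ae^{-\omega t})$ lies in $\Gamma$ and has velocity
$$\dot x^\pm=-\tfrac12\omega x^\pm\pm\tfrac12(A^\top\dot\nu)x^\pm .$$
The first term is $-\nabla\operatorname{tr}(VM)$ and the second is normal. Thus $Z_V$ is the Riemannian gradient flow of $\operatorname{tr}(VM)$. In particular, $M$ stays bounded along it.

After a change of time, $Z_V$ solves (4). To see this, let $U\succ0$ solve $MU+UM=2V$ and put $W=L^\top UL$. Since $dL\,L^\top=\frac12dM$,
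$$\langle W,dH\rangle=2\operatorname{tr}(UM\,dL\,L^\top)=\operatorname{tr}(V\,dM).$$

*Distinct eigenvalues.* Suppose that $V$ depends smoothly on $A$ on an open set of full measure. Replacing $A$ by $QA$, for invertible $Q$, preserves $\mathcal Z(a)$ and sends $M$ to $QMQ^\top$. Hence $(A,a)\mapsto M$ is a submersion into the symmetric matrices. So is its composition with $(A,a,t)\mapsto(A,ae^{-\omega t})$.

Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. Their preimage has the same codimension, so its projection to $(A,a)$ is null. Almost surely, $M$ has distinct eigenvalues along all of $Z_V$. For large $B$ it follows that $Z_V\subset\Gamma_0$, with $\mu_1=B^2$ and $\eta\mu_1=\kappa$.

*The limit of the flow.* Let $\Phi(\beta;a)=\int_0^{|\beta|}\operatorname{arsinh}\big(\tau/(2a)\big)\,d\tau$. The identity $\beta=2a\sinh(A^\top\nu)$ says that $\beta(\mathcal Z(a))$ minimizes $\sum_j\Phi(\beta_j;a_j)$ subject to $A\beta=A\beta^*$. For scalars, the inequalities $\log(2\tau e^{\omega t})\le\operatorname{arsinh}(\tau e^{\omega t})\le\omega t+\operatorname{arsinh}\tau$ give
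$$t\omega|\beta|-a\le\Phi(\beta;ae^{-\omega t})\le t\omega|\beta|+\Phi(\beta;a).$$
Therefore
$$\sum_j\omega_j|\beta_j(Z_V(t))|\le\sum_j\omega_j|\beta_j^*|+O(1/t).$$
Let $\Omega$ be the support of $\beta^*$. Suppose that
$$\sum_{j\in\Omega}\omega_j|\Delta_j|<\sum_{j\notin\Omega}\omega_j|\Delta_j|\qquad\text{for all }\Delta\in\ker A\setminus\{0\}.\tag{13}$$
Then $\beta^*$ is the unique interpolant of least weighted $\ell_1$ norm, and so $\beta(Z_V(t))\to\beta^*$.

*Part (a).* For large $B$, condition (7) holds near $z_0$. Also $\|H\xi\|\le\kappa\lambda_+B^2=\lambda_+c_1$. The proof of Theorem 3(b) places every run in $\mathcal T$ after boundedly many steps. It also covers a constant weight with a ball of any radius.

The loss separates, and $e_1$ is the intercept direction. In $\mathcal T$, both the normal displacement and the perturbation of the block $(x^+,x^-)$ are $O(\rho r)$. The expansion in Lemma 1, applied to this block, improves to
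$$r'\le\big(\max(q_m,\tfrac14)+O(\rho)\big)r,\qquad z'-z=O(\rho^2r^2).$$
Thus $r$ decays geometrically, and $z$ moves by $O(\rho^2)$ over the entire run.

*Part (b).* Take $V=I$. For $n\ge Cs\log(eD/s)$, with probability at least $1-2e^{-cn}$, a multiple of $A$ has restricted isometry constant $\delta_{2s}\le1/10$ [17]. By [18, Lemma 2.2], every $\Delta\in\ker A$ then satisfies
$$\|\Delta_\Omega\|_1\le\frac{\sqrt2\,\delta_{2s}}{1-\delta_{2s}}\|\Delta_{\Omega^c}\|_1\le\tfrac14\|\Delta_{\Omega^c}\|_1 .$$
The weights $\omega_j$ agree within a factor $11/9$, so (13) holds. Up to a change of time, $Z_I$ solves (5) with $p_i=1/m$. Apply Theorem 2 on a long enough interval.

*Part (c).* Since $n\ge s+1$, almost surely any $s+1$ columns of $A$ are independent and $\beta^*$ is the only $s$-sparse interpolant. So the data determine $\Omega$.

Let $P_\perp$ project onto the orthogonal complement of the columns indexed by $\Omega$, and take $V=P_\perp+I/N$ for an integer $N$. As $N\to\infty$, the weights on $\Omega$ tend to zero and the others stay bounded below. Injectivity of $A_\Omega$ gives $\|\Delta_\Omega\|_1\le C_A\|\Delta_{\Omega^c}\|_1$ on $\ker A$. Hence (13) holds for large $N$. The eigenvalues are almost surely distinct for all $N$ simultaneously, and Theorem 1(b) applies.

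*The starting point.* Let $\beta^\dagger$ be the projection of $\beta^*$ onto the row space of $A$. Then $\|\beta^\dagger\|\le1$ and $\mathbb E\|\beta^\dagger\|^2=n/D$. For $a\in[1,4]$,
$$\min(\beta^2,64)/20\le\Phi(\beta;a)\le\beta^2/4 .$$
Comparing $\beta(z_0)$ with the interpolant $\beta^\dagger$ gives $\|\beta(z_0)\|^2\le5\|\beta^\dagger\|^2$. Hence $\mathbb E\|\beta(z_0)-\beta^*\|\ge1-\sqrt{5n/D}$. ∎
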